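# A SHORT PROOF OF THE BERAN–LE CAM–MILLAR–VARADARAJAN THEOREM BY ONE-SIDED BRACKETING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $\{P_n\}$ be a $\delta$-tight sequence of probabilities on a metric space, not necessarily separable, whose balls are measurable. Let $\widehat P_n$ be the empirical measure of $j_n\to\infty$ independent observations from $P_n$. It is known that the dual bounded Lipschitz distance between $\widehat P_n$ and $P_n$ tends to zero in outer probability. We deduce this from Chebyshev's inequality and one explicit formula, which rounds a Lipschitz function upward into a finite class. The Arzelà–Ascoli theorem, subsequences, almost sure representations, truncation and partitions are all avoided.

*Key words and phrases:* Empirical measure, dual Lipschitz norm, delta-tight, one-sided bracketing, triangular array, bootstrap.

## 0. Foreword

Let $(D,d)$ be a metric space, with any sigma field that contains the open balls. Let $\mathbf F$ be the class of measurable functions $f$ satisfying

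$$|f(x)|\le 1,\qquad |f(x)-f(y)|\le d(x,y)\qquad (x,y\in D).$$

For probabilities $P,Q$ write $Pf=\int f\,dP$ and

$$\rho(Q,P)=\sup\{|Qf-Pf|:f\in\mathbf F\}. \tag{0.1}$$

If $\widehat P_n$ is the empirical measure of a growing sample from $P_n$, then $\widehat P_nf-P_nf\to0$ in probability for each $f\in\mathbf F$. The Theorem of Bickel and Millar (1992, Example 4.4) says that this convergence is uniform over $\mathbf F$ when $\{P_n\}$ is $\delta$-tight. They attribute the result to Beran, Le Cam and Millar (1987).

This note gives a short proof of that theorem. Since $\mathbf F=-\mathbf F$, it is enough to approximate each $f$ from above. If the approximation lies above $f$ on all of $D$, its error has to be integrated only against $P_n$, and the location of the sample is irrelevant.

Section 1 reviews earlier arguments. The complete proof consists of Proposition 2.1 and one paragraph of Example 3.1. The rest of Section 3 compares it with earlier proofs and gives two further uses of the proposition.

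## 1. Background

For $A\subset D$ put $A^\delta=\{x:d(x,A)<\delta\}$. When $A$ is finite or compact, $A^\delta$ is a countable union of open balls, and so is measurable. The sequence $\{P_n\}$ is *$\delta$-tight* if for every $\epsilon>0$ there are a compact $K$ and numbers $\delta_n\downarrow0$ with

$$P_n(K^{\delta_n})>1-\epsilon\quad\text{for all }n. \tag{1.1}$$

The supremum (0.1) need not be measurable when $Q$ is random. We therefore use outer probability $\Pr^*$, which agrees with $\Pr$ on measurable events.

### A. Earlier proofs

**(A.1) Nets of functions.** Varadarajan (1958) treated a fixed law on a separable space. The textbook passage from weak convergence to convergence in $\rho$ is in Dudley (2002, Theorem 11.3.3). It takes a net for $\mathbf F$ on a compact set by the Arzelà–Ascoli theorem, extends the approximation to a neighborhood, and bounds the mass that both measures leave outside. Bickel and Millar begin in this way. They then extract a weakly convergent subsequence and apply Skorokhod's representation. We follow their formulation of the theorem, and have not consulted the original 1987 proof.

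**(A.2) Partitions.** The shortest earlier method known to us is the one used for rates of convergence; see Dudley (1969), Canas and Rosasco (2012) and Boedihardjo (2025). Take a finite set $S$, and split $D$ into measurable cells $A_s$ according to the nearest point $s\in S$, breaking ties. Replacing $f$ by $f(s)$ on $A_s$ gives

$$\rho(Q,P)\le \sum_{s\in S}|Q(A_s)-P(A_s)|+(P+Q)\big(2\wedge d(\cdot,S)\big). \tag{1.2}$$

For empirical $Q$, one then bounds the fluctuations of the cell counts and the error terms under both measures. This also proves the Theorem.

### B. Borrowed ideas

**(B.1) Lipschitz envelopes.** The expression $\min_s\{a_s+d(x,s)\}$ is the extension formula of McShane (1934). Counting Lipschitz functions through their rounded values on a net goes back to Kolmogorov and Tikhomirov (1959).

**(B.2) Bracketing.** Treating upper and lower approximations separately is standard in uniform laws of large numbers; see Pollard (1984, Section II.2). Our contribution is only to combine this with (B.1), rounding upward so that the envelope is an upper bracket on the whole space.

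## 2. A Finite Criterion for Closeness in $\rho$

**Proposition 2.1.** *Let $S\subset D$ be finite and nonempty, and let $\epsilon=1/k$ for a positive integer $k$. There is a class $\mathbf G\subset\mathbf F$ with at most $(2k+1)^{|S|}$ members such that, for all probabilities $P$ and $Q$,*

$$\rho(Q,P)\le\max_{g\in\mathbf G}\,(Qg-Pg)+3\epsilon+2P(D\setminus S^\epsilon). \tag{2.1}$$

**Proof.** Given $f\in\mathbf F$, round each $f(s)$, $s\in S$, up to the nearest multiple $a_s$ of $\epsilon$, and put

$$g(x)=1\wedge\min_{s\in S}\{a_s+d(x,s)\}. \tag{2.2}$$

Each $a_s$ has at most $2k+1$ possible values, so the class $\mathbf G$ of functions obtained has the stated size. For all $x\in D$ and $s\in S$, the Lipschitz condition gives

$$f(x)\le a_s+d(x,s)\le f(x)+\epsilon+2d(x,s).$$

Hence $f\le g\le1$ everywhere, and $g\le f+3\epsilon$ on $S^\epsilon$. Also $g\in\mathbf F$, since it lies in $[-1,1]$ and is a finite minimum of measurable 1-Lipschitz functions. Now

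$$Qf-Pf\le (Qg-Pg)+P(g-f)\le(Qg-Pg)+3\epsilon+2P(D\setminus S^\epsilon).$$

Take the supremum over $f$ and use $\mathbf F=-\mathbf F$. ∎

## 3. Applications

**Example 3.1.** *The theorem of Beran, Le Cam, Millar and Varadarajan.*

**Theorem.** *Let $\{P_n\}$ be $\delta$-tight. Let $\widehat P_n$ be the empirical measure of i.i.d. observations $X_{n1},\dots,X_{nj_n}$ from $P_n$, where $j_n\to\infty$. Then*

$$\sup_{f\in\mathbf F}|\widehat P_nf-P_nf|\to0\quad\text{in outer probability.} \tag{3.1}$$

**Remark 3.1.** This is the full statement of Bickel and Millar. A class with uniform bound $c_0$ and Lipschitz constant $C_0$ is contained in $\max(c_0,C_0)\mathbf F$, so our normalization costs nothing.

The condition $j_n\to\infty$ is tacit in their statement, and the uniform bound is a standing assumption of their Foreword. The bound cannot be dropped. To see this, let $P_n$ put mass $n^{-2}$ at $n^2$ and the rest at $0$, and take $j_n=n$ and $f(x)=x$. Then $P_nf=1$, while $\widehat P_nf=0$ with probability at least $1-1/n$.

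**Proof of (3.1).** Fix $\epsilon=1/k$. Take $K$ and $\delta_n$ from (1.1), and a finite $S$ with $K\subset S^{\epsilon/2}$. Once $\delta_n\le\epsilon/2$ we have $K^{\delta_n}\subset S^\epsilon$, and therefore

$$P_n(D\setminus S^\epsilon)<\epsilon. \tag{3.2}$$

For these $n$, (2.1) and Chebyshev's inequality give

$$\Pr{}^*\{\rho(\widehat P_n,P_n)>6\epsilon\}\le\sum_{g\in\mathbf G}\Pr\{\widehat P_ng-P_ng>\epsilon\}\le\frac{|\mathbf G|}{j_n\epsilon^2}.$$

The right side tends to $0$ because $\mathbf G$ does not depend on $n$. ∎

**Remark 3.2.** Only the mean and variance of $\widehat P_ng$ were used. Pairwise independence therefore suffices, and the $X_{ni}$ may have different laws provided that $P_n$ is their average. For an almost sure theorem about one independent sequence in a separable space, with tight average laws, see Wellner (1981).

**Remark 3.3.** Bickel and Millar's Remark 4.4 allows $\{P_n\}$ to be random and almost surely $\delta$-tight, with the sample drawn conditionally on $P_n$. For almost every realization of $\{P_n\}$, the Theorem gives (3.1) conditionally. If $\rho(\widehat P_n,P_n)$ is jointly measurable, so that its unconditional law is defined, dominated convergence gives unconditional convergence in probability.

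**Remark 3.4.** *Comparison with earlier proofs.* Formula (2.2) replaces all of the function-space approximation in (A.1). The truncation, subsequence and representation steps of Bickel and Millar are not needed at all.

Relative to (A.2) there are three savings:

1. No partition or nearest-point map is constructed.
2. The remainder in (2.1) involves only $P$, so no approximation error is estimated under the random measure.
3. The test functions belong to $\mathbf F$, so no smoothing or choice of continuity sets is needed when $Q$ is not an empirical measure.

For the i.i.d. statement alone the gain is modest. A proof from (1.2) has more steps but similar length, and it gives better numerical bounds. The difference is greater in the next example, where (1.2) cannot be used as it stands, because convergence on Lipschitz functions does not imply convergence on cells.

**Example 3.2.** *Two random measures.* Bickel and Millar (1992, (B.2)) also describe the theorem informally as a passage from pointwise to uniform convergence for two sequences of random measures. Here is a precise statement of that kind. By a random probability we mean one whose value on each measurable set is a random variable.

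**Proposition 3.1.** *Let $P_n,Q_n$ be random probabilities. Suppose that the mean measures $A\mapsto EP_n(A)$ are $\delta$-tight, and that $Q_ng-P_ng\to0$ in probability for each $g\in\mathbf F$. Then $\rho(Q_n,P_n)\to0$ in outer probability.*

**Proof.** Fix $\epsilon=1/k$ and choose $S$ so that the mean measures satisfy (3.2) for large $n$. The right side of (2.1), evaluated at $Q_n,P_n$, is then a nonnegative random variable $Z_n$. By bounded convergence, $\limsup EZ_n\le5\epsilon$. Markov's inequality gives $\limsup\Pr^*\{\rho(Q_n,P_n)>\eta\}\le5\epsilon/\eta$ for every $\eta>0$. Let $k\to\infty$. ∎

No tightness is assumed of $Q_n$, and no independence is assumed anywhere.

**Example 3.3.** *The exact condition.* Despite its crude count of functions, Proposition 2.1 is strong enough to prove (3.1) whenever (3.1) is true.

**Proposition 3.2.** *Let $P_n$ be arbitrary nonrandom probabilities, and let $\widehat P_n$ be the empirical measure of $j_n\to\infty$ i.i.d. observations from $P_n$, realized as the coordinates of $D^{j_n}$. Then (3.1) holds if and only if there are finite sets $S_n$ with*

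$$|S_n|/j_n\to0\quad\text{and}\quad P_n(S_n^\epsilon)\to1\ \text{ for every }\epsilon>0. \tag{3.3}$$

**Proof.** Assume (3.3) and fix $\epsilon=1/k$. By Hoeffding (1963), an average of $j$ independent variables in $[-1,1]$ exceeds its mean by $\epsilon$ with probability at most $e^{-j\epsilon^2/2}$. So (2.1) gives, for large $n$,

$$\Pr{}^*\{\rho(\widehat P_n,P_n)>6\epsilon\}\le(2k+1)^{|S_n|}e^{-j_n\epsilon^2/2}\to0.$$

Conversely, assume (3.1). Since $\rho\le2$, there are measurable $M_n\ge\rho(\widehat P_n,P_n)$ with $0<m_n=EM_n\to0$. Put $l_n=\lceil j_n\sqrt{m_n}\,\rceil$, so that $l_n/j_n\to0$. For large $n$, Fubini's theorem lets us fix the first $l_n$ observations so that the integral of $M_n$ over the others is at most $m_n$.

Let $S_n$ be the set of fixed observations, and let $f_n=1\wedge d(\cdot,S_n)$. This function belongs to $\mathbf F$ and vanishes on $S_n$. Integrating $P_nf_n-\widehat P_nf_n\le M_n$ over the other observations gives $(l_n/j_n)P_nf_n\le m_n$. Thus $P_nf_n\le\sqrt{m_n}\to0$, and (3.3) follows from Markov's inequality. ∎

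**Remark 3.5.** The converse adapts the averaging argument of Boedihardjo (2025, Lemma 2.3), and its test function appears in Maurer (2022, Section 3.3). We claim no new method for that half, which plays no part in the proof of the Theorem.
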